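# Robust Logistic Regression on Clean Labels: Exact Reduction and Phantom Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Label-noise robust logistic regression (rLR) becomes ordinary logistic regression (LR) when its flipping probabilities are set to zero. We ask whether it makes this choice by itself when the probabilities are estimated and all labels are correct. For $n$ points from two Gaussian classes, with dimension $n^\delta$ and Bayes error $n^{-\rho}$, we determine the limiting probability that the global maximiser of the rLR likelihood is exactly the LR fit. In low dimension the limit is $4\rho$, clipped to $[1/4,1]$. If $\rho<1/4$, it falls to zero at an explicit critical dimension, well before the sample becomes separable. For a fixed Bayes error the critical dimension is $\sqrt n$. Above the critical dimension, the likelihood ratio test reports label noise with probability tending to one.

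**Keywords:** label noise, logistic regression, boundary estimates, stable laws, phase transition.

## 1 Introduction

A classifier can be protected against mislabelling by treating the true label as latent and learning the probabilities with which it is flipped [4, 13]. A user seldom knows whether this protection is needed, so its behaviour on clean data matters. Bootkrajang and Kabán [5] show that rLR reweights the terms of the LR gradient, and that all weights equal one if the flipping probabilities are known to vanish. Their experiments suggest that rLR also reduces to LR when these probabilities are estimated.

Existing theory for rLR covers known flipping probabilities [15] and the identifiability of unknown ones [12]. On clean data the true parameter lies on a boundary. For a fixed distribution with finite, non-singular Fisher information, classical results [9, 14] then give a Gaussian orthant probability. The closest work beyond that case is by Battey, McCullagh and Xiang [1]. For a mixture of two fixed, fully specified densities, they show that the estimated weight vanishes with limiting probability $1/\nu$ when the density ratio is attracted to a stable law of index $\nu$. Their mechanism reappears here.

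In rLR, however, a high-dimensional weight vector is fitted at the same time, and the likelihood is not concave. Fitted logistic weights are known to be inflated [10, 16], and nuisance parameters can disturb likelihood inference once their number reaches $\sqrt n$ [17]. We show that this overfitting looks like label noise at every class separation. We then compute the probability of exact reduction jointly in the sample size, dimension and separation, including inside the critical window. The results concern the global maximiser, with no bound on the weights.

## 2 Robust Logistic Regression on Clean Data

Let $(x_i,\tilde y_i)\in\mathbb R^m\times\{0,1\}$, $i\le n$, be the training data. Write $g_1=\gamma_{01}$ and $g_0=\gamma_{10}$ for the probabilities of flipping into classes 1 and 0. In terms indexed by $i$, we write $k$ for $\tilde y_i$. With margins $M_i=(2\tilde y_i-1)\,w\cdot x_i$ and $\sigma(a)=1/(1+e^{-a})$, the rLR log-likelihood is

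$$L=\sum_i\log P_i,\qquad P_i=(1-g_{1-k})\sigma(M_i)+g_k\sigma(-M_i).\tag{1}$$

It is maximised over all $w\in\mathbb R^m$ and all $g\ge0$ with $g_0+g_1\le1$. The last constraint removes the symmetry that exchanges the latent classes. We say that rLR *reduces to LR* if $L$ has a unique maximiser and this maximiser has $g=0$. Let $p_n$ be the probability of this event.

The data are i.i.d. and correctly labelled, from two equally likely classes $\mathcal N(\pm\mu,\Sigma)$ at Mahalanobis distance $\Delta$. Thus LR is correctly specified. With $\Phi$ and $\varphi$ the standard normal distribution function and density, the Bayes error is $\Phi(-\Delta/2)$. We consider two regimes.

- **(F) Fixed separation:** $\Delta>0$ is fixed, and we set $\rho=0$.
- **(W) Well-separated classes:** $\Delta^2/(8\log n)\to\rho\in(0,1)$, so the Bayes error is $n^{-\rho+o(1)}$.

We assume $m\ge2$ and $\log m/\log n\to\delta<1-\rho$. Section 4 shows that the sample is separable when $\delta>1-\rho$. Calibration by exponents follows the practice in sparse mixture detection [11].

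By linear invariance, take $\Sigma=\mathrm{Id}$ and $\mu=(\Delta/2)e_1$. Write $(2\tilde y_i-1)x_i=(a_i/\Delta,z_i)$. Then $a_i\sim\mathcal N(\Delta^2/2,\Delta^2)$, $z_i\sim\mathcal N(0,\mathrm{Id}_{m-1})$ and $\tilde y_i$ are independent. Put

$$w=((1+t)\Delta,u),\quad\theta=(t,u),\quad\zeta_i=(a_i,z_i),\quad R_i=e^{-a_i}.$$

Then $M_i=a_i+\theta\cdot\zeta_i$, and the true parameter of $L(\theta,g)$ is $(0,0)$. The density of $a$ is

$$\frac Nn\,e^{a/2-a^2/(2\Delta^2)},\qquad N=\frac{ne^{-\Delta^2/8}}{\sqrt{2\pi}\,\Delta}=n^{1-\rho+o(1)}.$$

Consequently,

$$\mathbb E[Rf(a)]=\mathbb Ef(-a),\qquad \mathbb E[f(a)\sigma(-a)]=0\ \text{ for odd }f.\tag{2}$$

Let $\tau=\tanh(a/2)$. The second identity gives $\mathbb Ef=\mathbb E[f\tau]$ for odd $f$, and $\mathbb E[f\sigma(-a)^2]=\mathbb E[f\sigma']$ for even $f$. Define

$$I_0=\mathbb E\sigma'(a),\qquad I_1=\mathbb E[a\tau\sigma'(a)]=-\mathbb E[a\sigma''(a)],\qquad I_2=\mathbb E[a^2\sigma'(a)].$$

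Each is of order $N/n$. In regime (W), the formula $\int e^{sa}\sigma'(a)\,da=\pi s/\sin\pi s$ and its derivatives at $s=1/2$ give

$$(n/N)(I_0,I_1,I_2)\to(\pi/2,\ \pi,\ \pi^3/2).\tag{3}$$

At the true parameter, the scores of one observation for $t$, $u$ and $g_k$ are

$$a\sigma(-a),\qquad\sigma(-a)z,\qquad W_k=R\,\mathbf 1\{\tilde y=k\}-\mathbf 1\{\tilde y\ne k\}.\tag{4}$$

These functions are linearly independent.

We write $\ell=\log n$ and $\bar m=m+\ell^2$. Positive constants $c,C$ may change between occurrences. They depend only on $\rho$, $\delta$ and, in regime (F), $\Delta$. In particular, $\bar m\le n^{-c}N$ for large $n$. "With high probability" (w.h.p.) means with probability tending to one.

## 3 Results

### 3.1 The ordinary fit

We first control the curvature of the LR likelihood. Only a few points can have a large projection on any one direction.

**Lemma 1.** *The following hold on an event $\mathcal E$ of probability $1-O(n^{-10})$.*

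*(a) We have $\max|a_i|\le C\ell$ and $\max\|\zeta_i\|^2\le C\bar m$. For every $v$, the set $B(v)=\{i:|v\cdot\zeta_i|>\ell^2\|v\|\}$ satisfies*

$$\sum_{i\in B(v)}(v\cdot\zeta_i)^2\le C\bar m\|v\|^2,\qquad |B(v)|\le C\bar m/\ell^4.$$

*(b) Let $h(a,M)$ be $\sigma'(M)$ or $a\sigma''(M)$. Uniformly on $\Theta=\{\|\theta\|\le\ell^{-8}\}$, in operator norm,*

$$\sum_ih(a_i,M_i)\zeta_i\zeta_i^T=n\mathbb E[h(a,a)\zeta\zeta^T]+o(N).$$

*Proof.* The bounds on the maxima are Gaussian tail bounds. The function $Q(v)=\sum_i(|v\cdot z_i|-\ell)_+^2$ is convex. The unit ball lies in the convex hull of at most $5^m$ vectors of norm 2, obtained by doubling a $1/2$-net of the sphere. Each such vector has $\mathbb Ee^{Q(v)/16}\le(1+1/n)^n$. A union bound gives $Q\le C\bar m$ on the unit ball, and (a) follows because $|a_i|\le C\ell$.

For weights $h_i$ independent of the $z_i$, Bernstein's inequality and a $1/4$-net give, with probability $1-O(n^{-10})$,

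$$\Big\|\sum h_i(z_iz_i^T-\mathrm{Id})\Big\|\le C\big(\sqrt{\bar m}\|h\|_2+\bar m\|h\|_\infty\big),\qquad\Big\|\sum h_iz_i\Big\|\le C\sqrt{\bar m}\|h\|_2.\tag{5}$$

The functions $|a|^j\sigma'(a)$ are bounded and have means $O(N/n)$. So (5) and the scalar Bernstein inequality prove (b) at $\theta=0$.

For general $\theta$, evaluate the quadratic form at a unit vector $v$. The indices in $B(v)\cup B(\theta)$ contribute $O(\ell\bar m)=o(N)$. The others have $|M_i-a_i|\le\ell^{-6}$, so their total changes by at most $C\ell^{-2}\sum(1+|a_i|)\sigma'(a_i)=o(N)$. □

Let $\hat\theta=(\hat t,\hat u)$ maximise $L(\cdot,0)$ over $\Theta$. Define $\hat\theta^{(i)}$ and $\hat\theta^{(ij)}$ in the same way with one or two observations deleted. On $\mathcal E$ all these objectives are $cN$-strongly concave, and each deleted term is $C\sqrt{\bar m}$-Lipschitz. Hence

$$\|\hat\theta-\hat\theta^{(i)}\|\le C\sqrt{\bar m}/N,\qquad\|\hat\theta^{(i)}-\hat\theta^{(ij)}\|\le C\sqrt{\bar m}/N.\tag{6}$$

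The next lemma establishes the inflation of LR weights [10, 16] throughout our range of parameters.

**Lemma 2.** *We have $\|\hat\theta\|=O_P(\sqrt{m/N})$. W.h.p. $\hat\theta$ is the unrestricted LR fit and $\max_i|\hat\theta\cdot\zeta_i|\le n^{-c}$. If $f_i=f(a_i,\tilde y_i)$ and $n\mathbb Ef^2=O(N)$, then*

$$\hat u\cdot\sum_if_iz_i=\frac{m\,\mathbb E[f\sigma(-a)]}{I_0}+o_P(m+\sqrt N).\tag{7}$$

*Moreover, with $Z=\sum a_i\sigma(-a_i)$,*

$$nI_0\|\hat u\|^2=m+o_P(m+\sqrt N),\qquad nI_2\hat t=Z+\frac{I_1}{2I_0}m+o_P(m+\sqrt N).\tag{8}$$

*Proof.* The LR gradient at zero is $(Z,G)$, where $G=\sum\sigma(-a_i)z_i$. By (2), its expected squared norm is $nI_2+(m-1)nI_0$. Strong concavity gives the bound on $\hat\theta$. So $\hat\theta$ is interior w.h.p., and is then the unrestricted maximiser.

Since $\hat u^{(i)}$ is independent of $z_i$, w.h.p. $|\hat u^{(i)}\cdot z_i|\le\ell\|\hat u^{(i)}\|$ for all $i$. Together with (6) and Lemma 1(a), this bounds $\max|\hat\theta\cdot\zeta_i|$.

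Lemma 1(b) gives

$$\hat u=G/(nI_0)+o_P(\sqrt{m/N}).\tag{9}$$

The vector $G_f=\sum f_iz_i$ has norm $O_P(\sqrt{mN})$. Given all $a_i$ and $\tilde y_i$, the product $G\cdot G_f$ has mean $(m-1)\sum f_i\sigma(-a_i)$ and variance $O_P(mN^2)$. Also $\sum f_i\sigma(-a_i)=n\mathbb E[f\sigma(-a)]+O_P(\sqrt N)$. This proves (7). The choice $f=\sigma(-a)$ gives the first part of (8).

Finally, expand the likelihood equation for $t$:

$$0=Z-\hat t\sum a_i^2\sigma'(a_i)-\hat u\cdot\sum a_i\sigma'(a_i)z_i-\int_0^1(1-s)\sum a_i\sigma''(a_i+s\hat\theta\cdot\zeta_i)(\hat\theta\cdot\zeta_i)^2\,ds.$$

The third term is $o_P(m+\sqrt N)$ by (7) and (2). By Lemma 1(b), the last term, including its sign, is $\frac12nI_1\|\hat u\|^2+O(N\hat t^2)+o_P(m)$. Solving for $\hat t$ completes the proof. □

### 3.2 Reducing the global problem to two derivatives

Put $\hat R_i=e^{-M_i(\hat\theta)}$, so that w.h.p. $\hat R_i=R_i(1+O(n^{-c}))$ uniformly in $i$. Let $n_k$ be the size of class $k$. The derivative of $L$ with respect to $g_k$ at the LR fit is

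$$U_k=\sum_{\tilde y_i=k}\hat R_i-n_{1-k}.$$

We shall show that the signs of $U_0$ and $U_1$ decide the global problem. First we exclude distant competitors, using the bracketing method of [18].

**Lemma 3.** *W.h.p. $\sup L-L(0,0)\le Cm\ell$, and every $(\theta,g)$ with $L(\theta,g)\ge L(0,0)$ satisfies $\|\theta\|+\|g\|\le n^{-c}$. In regime (W) it also satisfies $\|g\|\le CN/n$. In particular, the supremum is attained.*

*Proof.* Write $P(x,k)$ for the model probability of label $k$ and $P^*$ for the true one. Project $w$ onto the ball of radius $n^4$, round the result to a point $w'$ of an $n^{-4}$-net, and round $g$ to the same accuracy. This changes $P$ by at most

$$Cn^{-4}(1+\|x\|)+\mathbf 1\{\|w'\|\ge n^4/2\}\,e^{-|w'\cdot x|},$$

whose mean is $O(n^{-3})$. Thus there are at most $n^{Cm}$ functions $\bar P$ such that every model $P$ has some $\bar P\ge P$ with $\mathbb E\sum_k(\bar P-P)\le n^{-2}$.

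Let $H^2=\mathbb E\sum_k(\sqrt P-\sqrt{P^*})^2$. Then

$$\mathbb E[\bar P/P^*]\le1+n^{-2},\qquad\mathbb E\sqrt{\bar P/P^*}\le1-H^2/2+1/n.$$

Apply Markov's inequality to the products over the sample, and take a union bound. This proves the first assertion. It also shows that w.h.p. $L\ge L(0,0)$ forces

$$\operatorname{dist}^2:=\mathbb E(P-P^*)^2\le4H^2\le Cm\ell/n.$$

Restricting to $a\operatorname{sign}(t)\in[1,2]$ and $u\cdot z\ge\|u\|$, with $\operatorname{sign}(0)=1$, gives

$$\mathbb E(\sigma(M)-\sigma(a))^2\ge c(N/n)\min(1,\|\theta\|^2).\tag{10}$$

Note also that $|P_i-\sigma(M_i)|\le\|g\|$ and $P_i\le1-g_{1-k}$.

In regime (W), we have $L\le-n_1g_0-n_0g_1$, whereas $L(0,0)\ge-CN$ w.h.p. by Chebyshev's inequality. Hence $\|g\|\le CN/n$. Now (10) gives $\|\theta\|^2\le C(m\ell/N+N/n)$.

In regime (F), $\operatorname{dist}$ is a fixed function of $(t,\|u\|,g_0,g_1)$. If it tends to zero along a sequence, then $g\to0$, because $P_i\le1-g_{1-k}$ while $\sigma(a)$ has essential supremum one. Then $\theta\to0$ by (10). The linear independence of (4) makes the $L^2$ derivative of the model injective at zero. Therefore $\operatorname{dist}\ge c\min(1,\|\theta\|+\|g\|)$, which suffices. □

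**Lemma 4.** *W.h.p. rLR reduces to LR if and only if $U_0\le0$ and $U_1\le0$.*

*Proof.* Necessity is immediate. For sufficiency, we may restrict attention to the region given by Lemma 3.

*Regime (F).* We show that $L$ is strictly concave on this convex region. By Lemma 1(b), (5) and the law of large numbers, its Hessian at zero is $-n$ times the Fisher information, up to $o_P(n)$. The information consists of the block $I_0\,\mathrm{Id}$ and a fixed $3\times3$ block, which is positive definite by (4).

Differentiate along a unit direction whose $\theta$-component is $v$. Since $P_i\ge\sigma(M_i)/2$,

$$(\log P_i)''\le P_i''/P_i\le C(1+(v\cdot\zeta_i)^2).$$

W.h.p. $\max e^{|a_i|}=n^{o(1)}$. So the indices in $B(v)\cup B(\theta)$ contribute at most $C\bar m$ at $(\theta,g)$, and at most $n^{o(1)}\bar m$ in absolute value at zero. Every other term differs from its value at zero by at most $n^{-c+o(1)}$. The second derivative is therefore at most $-cn$. The gradient at $(\hat\theta,0)$ is $(0,U)$, so $U\le0$ makes this point the unique maximiser.

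*Regime (W).* Define

$$q_i=\min(1,g_k\hat R_i),\qquad d_i=g_k\hat R_i-g_{1-k},\qquad D(g)=\sum_i\min(1,d_i^2).$$

We first show that $q$ is concentrated on far fewer than $N$ points. Fix $0<\eta<1/8$ with $\rho(1+2\eta)^2<1$, and let $h=\eta\Delta^2$. Call a point *deep* if $a_i\le-h$, and put $K=n\mathbb P(a\le-h)$. Gaussian tail estimates and (2) give

$$K\to\infty,\qquad K\le n^{-c}N,\qquad e^hK\ge N,\qquad n\mathbb E[R;a>-h]=n\mathbb P(a<h)\le Ce^hK.$$

Thus w.h.p. each class has between $K/3$ and $K$ deep points, and the other points satisfy $\sum R_i\le\ell e^hK$.

Since $\|g\|e^h\le1$, the deep points contribute at least $c\|g\|e^hK$ to $\|q\|_1$. The others contribute at most $C\ell$ times as much. Applying Cauchy–Schwarz to the deep points, we obtain, uniformly in $g$,

$$c\|g\|N\le\|q\|_1\le n^{-c}\sqrt N\,\|q\|_2.\tag{11}$$

Indices with $g_k\hat R_i\ge2\|g\|$ have $\min(1,d_i^2)\ge q_i^2/4$. The remaining indices have $\sum q_i^2\le2\|g\|\|q\|_1=o(\|q\|_2^2)$ by (11). Hence $D(g)\ge\|q\|_2^2/5$.

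Next we bound the gain from refitting the weights. Put $v=\theta-\hat\theta$ and

$$A(\theta,g)=L(\theta,g)-L(\theta,0)=\sum_i\log(1-g_{1-k}+g_ke^{-M_i}).$$

Passing from $\hat\theta$ to $\theta$ changes the $i$-th term by at most $Cq_i|v\cdot\zeta_i|$ if $|v\cdot\zeta_i|\le1$. Otherwise $i\in B(v)$, and the change is at most $(v\cdot\zeta_i)^2$. By Lemma 1(a),

$$A(\theta,g)-A(\hat\theta,g)\le C\|v\|\big(\ell^2\|q\|_1+\sqrt{\bar m}\|q\|_2\big)+C\bar m\|v\|^2.$$

Combining this with (11) and the strong concavity of $L(\cdot,0)$ yields

$$L(\theta,g)-L(\hat\theta,0)\le A(\hat\theta,g)-cN\|v\|^2+n^{-c}D(g).\tag{12}$$

Finally, $\sum d_i=g\cdot U$, so

$$A(\hat\theta,g)=\sum\log(1+d_i)\le g\cdot U-cD(g).$$

If $U\le0$, the right side of (12) is negative unless $g=0$ and $v=0$. □

### 3.3 The probability of exact reduction

In regime (W), the fluctuations of $U_k$ come from $T_k=\sum_{\tilde y_i=k}(R_i-1)$. Sums of this kind are known from the random energy model [2, 7]. We include a short derivation in our normalisation.

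Let $\nu=1/(2\sqrt\rho)$, define $\xi$ by $\Phi(-\xi)=2/n$, and put $r_n=e^{\Delta\xi-\Delta^2/2}$. Define a scale $s_n$ and a distribution function $F_\rho$ as follows.

- For $0<\rho\le1/16$, let $F_\rho=\Phi$ and
$$s_n=\big(\tfrac n2e^{\Delta^2}\Phi(\xi-2\Delta)\big)^{1/2}=n^{1/2+4\rho+o(1)}.$$
- For $1/16<\rho<1/4$, let $s_n=r_n=n^{4\sqrt\rho-4\rho+o(1)}$. Let $F_\rho$ be the centred stable law with characteristic function
$$\exp\int_0^\infty(e^{\mathrm i\omega x}-1-\mathrm i\omega x)\,\nu x^{-1-\nu}dx.$$

A centred stable law of index $\nu\in(1,2)$ with only positive jumps is continuous and gives mass $1/\nu$ to the negative half-line [3, Ch. VIII]. Thus

$$F_\rho(0)=\max(1/2,\,2\sqrt\rho).\tag{13}$$

In both cases $n/\sqrt N\le n^{-c}s_n$ and $s_n=o(n)$.

**Lemma 5 (adapted from [2, 7]).** *Consider regime (W). If $\rho<1/4$, then $T_0/s_n$ and $T_1/s_n$ converge jointly to independent variables with law $F_\rho$, and $\sum R_i^2=O_P(s_n^2)$. If $\rho\ge1/4$, then for every $\varepsilon>0$, w.h.p. both $T_k\le-n^{1-\varepsilon}$.*

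*Proof.* Given the labels, the two sums are independent, with $n_k\sim n/2$ terms. The density of $R/r_n$, multiplied by $n/2$, is

$$\frac{\varphi(\xi)}{\Delta\Phi(-\xi)}\,x^{-1-\xi/\Delta}\,e^{-(\log x)^2/(2\Delta^2)}.$$

It is bounded by $Cx^{-1-\xi/\Delta}$ and converges to $\nu x^{-1-\nu}$, because $\xi/\Delta\to\nu$.

For $1<\nu<2$, dominated convergence and $n/s_n^2\to0$ give convergence of the characteristic functions.

For every $\nu>1$, the terms exceeding $r_n$ have total expectation $O(r_n)$. The squares of the other terms have total expectation $O(s_n^2)$. This proves the bound on $\sum R_i^2$.

For $\nu\ge2$, we have $s_n^2=\frac n2\mathbb E[R^2;R\le r_n]$, and Fatou's lemma gives $r_n=o(s_n)$. The terms above $r_n$ are then negligible, and Lindeberg's theorem applies to the rest.

For $\nu=1$, truncate at $Jr_n$ with $J$ fixed. The truncation changes the sample with probability at most $C/J+o(1)$. The truncated sum has variance $O(r_n^2)$, while $n\mathbb E[R;R>Jr_n]/r_n\to\infty$ by Fatou's lemma. As $J$ is arbitrary, $T_k/r_n\to-\infty$ in probability. Here $r_n=n^{1+o(1)}$.

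For $\nu<1$, we have $\mathbb E(\sum R_i)^\nu\le n\mathbb ER^\nu=n^{2-1/\nu+o(1)}=o(n^\nu)$. Hence $T_k=-n/2+o_P(n)$. □

Overfitting adds a drift to these fluctuations. Its size per dimension is

$$b=\frac1{4I_0}\left(\frac{\Delta^2I_1}{2I_2}-\mathbb E\tau\right).\tag{14}$$

In regime (W), (3) gives $b\sim n\Delta^2/(2\pi^3N)=n^{\rho+o(1)}$. We can now state the main result.

**Theorem 1.** *For every $\Delta>0$ we have $b>0$. The probability that rLR reduces to LR is as follows.*

*(i) In regime (F),*

$$p_n=\mathbb P\big(\max(V_0,V_1)\le-bm/\sqrt n\big)+o(1),$$

*where $(V_0,V_1)$ is a non-degenerate centred Gaussian vector with*

$$\operatorname{Var}V_k=\frac{e^{\Delta^2}+1}2-\frac{\Delta^4}{16I_2},\qquad\operatorname{Cov}(V_0,V_1)=-1-\frac{\Delta^4}{16I_2}.$$

*(ii) In regime (W) with $\rho<1/4$,*

$$p_n=F_\rho(-bm/s_n)^2+o(1).$$

*(iii) In regime (W) with $\rho\ge1/4$, we have $p_n\to1$.*

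*Proof.* We begin with the sign of $b$. The function $f_1=a/\tau$ is strictly increasing in $|a|$, and $f_2=f_1\sigma'=a/(2\sinh a)$ is strictly decreasing in $|a|$. Chebyshev's association inequality, with weight $\tau^2$, gives

$$\mathbb E[\tau^2f_1]\ \mathbb E[\tau^2f_2]>\mathbb E[\tau^2]\ \mathbb E[\tau^2f_1f_2].$$

By (2), these four expectations are $\Delta^2/2$, $I_1$, $\mathbb E\tau$ and $I_2$. So $b>0$.

By Lemma 4, $p_n=\mathbb P(U_0\le0,\,U_1\le0)+o(1)$. Lemma 2 and $\sum R_i=O_P(n)$ give $U_k=T_k+O_P(n^{1-c})$. Part (iii) now follows from Lemma 5.

For the other parts, expand the exponential. With all sums taken over class $k$,

$$U_k=\Big(\sum R_i-n_{1-k}\Big)-\hat t\sum R_ia_i-\sum R_i\,\hat u\cdot z_i+\Big(\tfrac12+o_P(1)\Big)\sum R_i(\hat\theta\cdot\zeta_i)^2.\tag{15}$$

*Part (i).* By (2), $-\sum R_ia_i=(1+o_P(1))n\Delta^2/4$. Up to $o_P(m+\sqrt n)$, the third term of (15) is $-m\mathbb E\sigma(a)/(2I_0)$, by (7) and (2). To the same accuracy, the fourth is $m/(4I_0)$, by (8) and by (5) with $\max R_i=n^{o(1)}$. Substituting (8) for $\hat t$ gives

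$$U_k=\sum_{i=1}^n\Big(W_{k,i}+\frac{\Delta^2}{4I_2}a_i\sigma(-a_i)\Big)+bm+o_P(m+\sqrt n).$$

The summands are centred. By (2),

$$\mathbb EW_k^2=\frac{e^{\Delta^2}+1}2,\quad\mathbb E[W_0W_1]=-1,\quad\mathbb E[W_k\,a\sigma(-a)]=-\frac{\Delta^2}4,\quad\mathbb E[a^2\sigma(-a)^2]=I_2.$$

These give the stated covariance, which is non-degenerate by (4). Apply the central limit theorem along subsequences on which $m/\sqrt n$ converges in $[0,\infty]$.

*Part (ii).* We claim that

$$U_k=T_k+bm+o_P(bm+s_n).\tag{16}$$

The first term of (15) is $T_k+O_P(\sqrt n)$. Lemma 5 gives $\sum R_i=(1+o_P(1))n/2$, and (2) gives $\mathbb E[R\,|a+\Delta^2/2|]\le\Delta$. So again $-\sum R_ia_i=(1+o_P(1))n\Delta^2/4$. By (8), the second term is

$$(1+o_P(1))bm+O_P(\ell n/\sqrt N).$$

It remains to show that the last two terms are negligible. We use $n\bar m/N=o(bm+s_n)$, which holds because $b$ has order $\ell n/N$.

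By (6), the sum in the third term differs from $X=\sum R_i\,\hat u^{(i)}\cdot z_i$ by $O_P(n\bar m/N)$. We bound $X$ by a second-moment argument from algorithmic stability (cf. [6]). Let $\mathbb E'$ and $\mathbb P'$ denote conditioning on all $a_i$ and $\tilde y_i$. For $i\ne j$, integrating over $z_j$ and $z_i$ shows that

$$\mathbb E'[(\hat u^{(i)}\cdot z_i)(\hat u^{(j)}\cdot z_j)]=\mathbb E'\big[\big((\hat u^{(i)}-\hat u^{(ij)})\cdot z_i\big)\big((\hat u^{(j)}-\hat u^{(ij)})\cdot z_j\big)\big].$$

Each difference is independent of the Gaussian vector it multiplies. By Cauchy–Schwarz and (6), the expression is at most $C\bar m/N^2+\mathbb P'(\mathcal E^c)$. For the diagonal terms we use $\|\hat u^{(i)}\|\le\ell^{-8}$. Since $\mathbb P'(\mathcal E^c)=O_P(n^{-10})$,

$$\mathbb E'X^2\le\ell^{-16}\sum R_i^2+O_P(n^2\bar m/N^2)=o_P(s_n^2).$$

The fourth term is at most a constant times

$$\big(\ell^2\hat t^2+\bar m^2/N^2\big)\sum R_i+\max_i\|\hat u^{(i)}\|^2\sum R_i\chi_i^2.$$

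Here $\chi_i$, the coordinate of $z_i$ along $\hat u^{(i)}$, is standard normal and independent of $R_i$. Both sums are $O_P(n)$, so (6) and Lemma 2 bound this expression by $O_P(n\bar m/N)$.

This proves (16). Lemma 5 gives (ii) along every subsequence on which $bm/s_n$ converges in $[0,\infty]$, and hence along the whole sequence. □

### 3.4 Error analysis

We now ask what a failure to reduce costs. Let $\Lambda=\max L-L(\hat\theta,0)$ be the log-likelihood ratio for the presence of label noise. In regime (F), set $s_n=\sqrt n$. The *excess error* of a classifier is its error on true labels minus the Bayes error.

**Theorem 2.** *(a) If $\rho<1/4$ and $bm/s_n\to\infty$, then $\Lambda\to\infty$ in probability. The likelihood ratio test with any fixed critical value therefore reports label noise w.h.p.*

*(b) Throughout regime (W), the ratio of the excess errors of rLR and LR tends to one in probability.*

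*Proof.* (a) The proof of Theorem 1 gives $U_1/s_n\to\infty$ in probability. Take $g=(0,1/s_n)$, and use $\log(1+d)\ge d-d^2$ for $d\ge-1/2$. Then

$$\Lambda\ge\frac{U_1}{s_n}-\frac{n+\sum\hat R_i^2}{s_n^2}=\frac{U_1}{s_n}-O_P(1).$$

(b) Let $(\theta,g)$ be any maximiser. Since $\Lambda\ge A(\hat\theta,g)$, (12) gives $N\|\theta-\hat\theta\|^2\le n^{-c}D(g)$. Moreover,

$$2A(\hat\theta,g/2)-A(\hat\theta,g)=\sum_i\log\Big(1+\frac{d_i^2}{4(1+d_i)}\Big)\ge cD(g).$$

By (12) and $A(\hat\theta,g/2)\le\Lambda$, the left side is at most $\Lambda+n^{-c}D(g)$. Hence $D(g)\le C\Lambda\le Cm\ell$ by Lemma 3, and

$$\|\theta-\hat\theta\|^2\le n^{-c}m/N.$$

By (9), $N\|\hat u\|^2/m$ is bounded away from zero in probability. Thus $\|u\|/\|\hat u\|\to1$. Finally, as $\theta\to0$, the excess error is

$$\Phi\Big(-\frac\Delta2\Big(1+\frac{\|u\|^2}{(1+t)^2\Delta^2}\Big)^{-1/2}\Big)-\Phi\Big(-\frac\Delta2\Big)\sim\frac{\varphi(\Delta/2)}{4\Delta}\|u\|^2.$$

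Applying this to both fits proves (b). □

## 4 The Phase Diagram

We illustrate Theorem 1 by evaluating its limits; no simulations are reported. For $\rho<1/4$, the critical dimension is $s_n/b=n^{\delta^*+o(1)}$. Table 1 follows from (13) and the exponents of $s_n$ and $b$.

**Table 1.** Limiting probability that rLR reduces to LR on clean labels.

| Separation | Critical exponent $\delta^*$ | Limit for $\delta<\delta^*$ | Limit for $\delta^*<\delta<1-\rho$ |
|---|---|---|---|
| $\Delta$ fixed | $1/2$ | $\frac14+\frac1{2\pi}\arcsin\operatorname{Corr}(V_0,V_1)<\frac14$ | $0$ |
| $0<\rho\le1/16$ | $1/2+3\rho$ | $1/4$ | $0$ |
| $1/16<\rho<1/4$ | $4\sqrt\rho-5\rho$ | $4\rho$ | $0$ |
| $1/4\le\rho<1$ | $1-\rho$ | $1$ | empty range |

When both $\Delta$ and $m$ are fixed, the first row is an instance of the classical theory [9, 14]. As an example of the third row, take a Bayes error of $n^{-0.09}$. Then rLR reduces to LR with limiting probability $0.36$ for $\delta<0.75$, and with limiting probability zero for $0.75<\delta<0.91$.

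The diagram ends at $\delta=1-\rho$ because the sample then becomes separable (see [8] for the proportional regime with a Gaussian design). Indeed, suppose $\delta>1-\rho$. For small $\varepsilon>0$, the set $J=\{i:a_i\le\varepsilon\ell\}$ has expected size at most $2Nn^{\varepsilon/2}\le n^{-c}m$. By the usual bound on the least singular value of a Gaussian matrix, the shortest $u$ with $u\cdot z_i=\ell^2$ for all $i\in J$ has norm $O_P(\ell^2\sqrt{|J|/m})$. This vector is independent of the other $z_i$, so w.h.p. all margins at $\theta=(0,u)$ are positive. Both log-likelihoods then have supremum zero, and neither attains it.

## 5 Conclusion and Future Work

Clean labels do not in general make rLR reduce to LR. In low dimension, the limiting probability of reduction rises from below one quarter to one as the classes separate. If $\rho<1/4$, overfitting overtakes the random fluctuations at an explicit dimension and creates significant evidence of noise that is not there. For well-separated classes this phantom noise leaves the excess error unchanged to first order, but it makes the fitted flipping probabilities unreliable as a test of label quality.

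Our analysis assumes balanced Gaussian classes and no intercept. Other input distributions, the borderline $\delta=1-\rho$, and a test that subtracts an estimate of the drift $bm$ remain to be studied.
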